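\documentclass[11pt]{article}
\usepackage[margin=1.15in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\N}{\mathbb N}
\newcommand{\Pow}{\mathcal P}
\newcommand{\U}{\mathcal U}
\newcommand{\E}{\mathcal E}
\newcommand{\D}{\mathcal D}
\newcommand{\K}{\mathcal K}
\newcommand{\PP}{\mathbb P}
\newcommand{\QQ}{\mathbb Q}
\DeclareMathOperator{\maj}{maj}
\DeclareMathOperator{\Sym}{Sym}
\DeclareMathOperator{\Cut}{Cut}

\title{Anonymous binary social choice in infinite societies:\\
May's theorem for a continuum of voters is independent of ZFC}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

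\begin{abstract}
We consider choice between two alternatives, with indifference allowed, when the society is infinite and anonymity means invariance under a group $H$ of permutations of the voters. May's theorem holds for $H$ if exactly one rule on the universal domain is $H$-anonymous, neutral and positively responsive to coalitions. We prove that, if ZFC is consistent, the existence of such a group for a continuum of voters is independent of ZFC, even with the Continuum Hypothesis added. No restriction is placed on the group, and in our negative model May's theorem fails in every uncountable society. For a countable society we consider convex groups, a class covering finite, fixed-step, bounded and full anonymity. May's theorem holds for some convex group if and only if there is a quasi-selective ultrafilter, which is again independent of ZFC. For convex groups, it holds exactly when the anonymous coalition strategy-proof rules are the upper sets of a grid in which every vote counts. Finally, the full symmetric group is the only analytic convex group that has a grid representation of any kind.
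\end{abstract}

\section{Introduction}

A society has to choose between two alternatives, $a$ and $b$, and its members may be indifferent. With $n$ voters, anonymity says that only the numbers of supporters of $a$ and of $b$ matter. Two descriptions follow. The anonymous strategy-proof rules are the upper sets of the grid
\[
G_n=\{(k,m)\in\N_0^2:k+m\le n\},
\]
ordered by increasing $k$ and decreasing $m$ (Basile, Rao and Bhaskara Rao \cite{mss}). If ties are admitted, exactly one anonymous rule is neutral and positively responsive, namely simple majority (May \cite{May}).

Basile, Bhaskara Rao and Rao \cite{source} have carried the first description over to a countably infinite society. They require invariance under all permutations and replace numbers by a linearly ordered set of cardinality signatures. The second description is lost in the process. All profiles in which both alternatives have infinitely many supporters fall on one point of their grid, so that no vote can break a tie there. As they point out, full invariance is only one of the possible meanings of anonymity.

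Our aim is to find out whether some other meaning preserves both descriptions. We let anonymity be invariance under an arbitrary group of permutations. We call it a \emph{May group} if May's three axioms, on the universal domain and with responsiveness to coalitions, are satisfied by exactly one rule. A small group admits many rules and a large group admits none. The question is whether there is a group in between.

The usual axioms of set theory, including the axiom of choice (ZFC), turn out not to answer this question. Throughout, independence statements assume that ZFC is consistent. Our main results are the following.
\begin{enumerate}[label=(\arabic*)]
\item The existence of a May group on a continuum of voters is independent of ZFC together with the Continuum Hypothesis (CH). It is consistent that no uncountable society has a May group (Theorem \ref{continuum}).
\item On $\N$, a \emph{convex} May group exists if and only if a quasi-selective ultrafilter exists. The rule is then a limit of finite majority rules along the ultrafilter (Theorem \ref{countable}). Convexity means that a relabelling is admissible if it displaces voters no further than finitely many admissible ones do.
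\item Among the analytic convex groups on $\N$, in particular among the Borel ones, only the full symmetric group has a grid (Theorem \ref{rigidity}). In this class the representation of \cite{source} is therefore the only one of its kind.
\end{enumerate}
We do not decide whether ZFC proves the existence of a non-convex May group on $\N$.

May's theorem with infinitely many voters was studied by Fey \cite{Fey}. He adopts bounded anonymity and characterizes density quota rules on almost all coalitions, but not on all of them. Surekha and Bhaskara Rao \cite{SB} obtain a version for coalitions having a density, with null coalitions declared irrelevant. For utility streams, Mitra and Basu \cite{MB} identify the groups compatible with the Pareto principle, and Lauwers \cite{Lauwers} shows that the maximal ones involve ultrafilters of partitions. Limits of partial sums along an ultrafilter appear in Fleurbaey and Michel \cite{FM}. Nonconstructive objects are familiar in this literature, from Fishburn \cite{Fishburn} and Kirman and Sondermann \cite{KS} to Zame \cite{Zame}. There the axiom of choice supplies the required objects. Here it is not enough.

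The closest mathematical work concerns notions of size for which the whole is greater than the part. Scarparo \cite{Scarparo} and Pruss \cite{Pruss} relate invariant notions of this kind to locally finite actions, and we adapt their argument in Theorem \ref{structure}. Blass, Di Nasso and Forti \cite{BDF} introduced quasi-selective ultrafilters and showed that they correspond to asymptotic numerosities, with equality of size witnessed by special bijections. The sufficiency part of (2) is essentially their construction. What we add there is that the voting axioms and convexity force the rule to be asymptotic. Di Nasso and Forti \cite{DF} treat numerosities of larger sets, without asking that all comparisons be realized by size-preserving permutations. That demand, which comes from uniqueness in May's theorem, is the source of (1).

The paper is organized as follows. Section \ref{model} presents the model. Section \ref{grids} extends the grid representation to other groups, and Section \ref{may} relates it to May's theorem. Sections \ref{count} and \ref{uncount} treat countable and uncountable societies. Section \ref{concl} concludes, and the longer proofs are collected in Section \ref{app}.

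\section{The model and basic notation}\label{model}

Let $V$ be a nonempty set of voters. A profile is an element $P$ of $\Pow=\{-1,0,1\}^V$, where $1$ stands for strict preference for $a$, $-1$ for strict preference for $b$, and $0$ for indifference. We put
\[
D(a,P)=\{i:P_i=1\},\qquad D(b,P)=\{i:P_i=-1\}.
\]
Profiles are added and compared coordinatewise, and $P<Q$ means that $P\le Q$ and $P\ne Q$. The profile $P|S$ agrees with $P$ on $S$ and is $0$ elsewhere. The \emph{margin} of $P$ in a finite set $d$ is $m(P,d)=\sum_{i\in d}P_i$. We write $\N=\{1,2,\dots\}$, $\N_0=\N\cup\{0\}$ and $[n]=\{1,\dots,n\}$.

The letter $H$ denotes a subgroup of the group $\Sym(V)$ of all permutations of $V$. A function on $\Pow$ is \emph{$H$-anonymous} if it takes the same value at $P$ and at $P\circ\pi$ for all $P\in\Pow$ and $\pi\in H$.

A social choice function (scf) is a map $\phi:\Pow\to\{a,b\}$. It is \emph{coalition strategy-proof} (CSP) if no nonempty coalition can, by changing its reports, obtain an outcome that all its members strictly prefer. It is known \cite{scw} that this is equivalent to
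\begin{equation}\label{mono}
P\le Q,\quad \phi(P)=a\quad\Longrightarrow\quad\phi(Q)=a.
\end{equation}
Indeed, \eqref{mono} clearly excludes manipulation. Conversely, let $R$ agree with $Q$ on $D(b,P)$ and with $P$ elsewhere. Then $\phi(R)=a$, or supporters of $b$ would manipulate at $P$. Hence $\phi(Q)=a$, or supporters of $a$ would manipulate at $Q$.

To state May's axioms we admit a tie as a third outcome.

\begin{definition}[May rules and May groups]
A \emph{May rule} for $H$ is an $H$-anonymous map $f:\Pow\to\{-1,0,1\}$ which is
\begin{enumerate}[label=(\roman*)]
\item \emph{neutral}: $f(-P)=-f(P)$;
\item \emph{positively responsive}: if $P<Q$ and $f(P)\ge0$, then $f(Q)=1$.
\end{enumerate}
We call $H$ a \emph{May group} if it has exactly one May rule.
\end{definition}

Condition (ii) amounts to monotonicity together with May's requirement that a single voter can break a tie. Resolving the ties of a May rule in favour of a fixed alternative thus gives a CSP scf. May's theorem says that $\Sym(V)$ is a May group when $V$ is finite.

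\begin{lemma}[Uniqueness criterion]\label{unique}
Let $f$ be a May rule for $H$.
\begin{enumerate}[label=(\roman*)]
\item Let $\pi\in H$. If $P+P\circ\pi=0$, then $f(P)=0$. If $P+P\circ\pi>0$, then $f(P)=1$.
\item $H$ is a May group if and only if for every $P$ there is $\pi\in H$ such that $P+P\circ\pi\ge0$ or $P+P\circ\pi\le0$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) We have $f(-P\circ\pi)=-f(P)$, which gives the first assertion. If $-P\circ\pi<P$ and $f(P)\le0$, positive responsiveness gives $f(P)=1$, a contradiction.

(ii) Sufficiency follows from (i) and neutrality. Suppose that the condition fails at $P$. Replacing $P$ by $-P$ if necessary, assume that $f(P)\le0$. The set
\[
W=\{Q:Q\ge P\circ\pi\text{ for some }\pi\in H\}
\]
is invariant and upward closed. It is disjoint from $-W$, since $P\circ\pi\le Q\le-P\circ\rho$ implies $P+P\circ(\rho\pi^{-1})\le0$. Let $f'$ be $1$ on $W$, $-1$ on $-W$, and equal to $f$ elsewhere. It is anonymous and neutral. If $Q<Q'$ and $f'(Q)\ge0$, then either $Q'\in W$ or both profiles lie outside $W\cup-W$. In both cases $f'(Q')=1$. So $f'$ is a May rule, and $f'(P)\ne f(P)$.
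\end{proof}

\section{The grid of a group of relabellings}\label{grids}

Let $T$ be a linearly ordered set, and let $\sigma:2^V\to T$ be monotone with respect to inclusion. Following \cite{source}, we call $\sigma$ a signature and define
\[
\chi(P)=\bigl(\sigma(D(a,P)),\sigma(D(b,P))\bigr),\qquad G=\chi(\Pow).
\]
We order $G$ by increasing first and decreasing second coordinate. For $C\subseteq G$, the scf $\phi_C$ chooses $a$ exactly when $\chi(P)\in C$.

\begin{definition}
The group $H$ \emph{has a grid} if, for some signature $\sigma$, the $H$-anonymous CSP scfs are exactly the $\phi_C$ with $C$ an upper set of $G$. The grid is \emph{strict} if $A\subsetneq B$ implies $\sigma(A)<\sigma(B)$.
\end{definition}

The finite grid $G_n$ is strict. The grid of $\Sym(\N)$ found in \cite[Theorem 5.3]{source} is not. Two preorders with the same upper sets coincide. So, by \eqref{mono}, $\sigma$ gives a grid for $H$ if and only if
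\begin{equation}\label{star}
\chi(P)\le\chi(Q)\quad\Longleftrightarrow\quad P\circ\pi\le Q\ \text{ for some }\pi\in H.
\end{equation}

\begin{definition}
The group $H$ is \emph{closed under gluing} if it contains every permutation $\rho$ for which there are $\pi_1,\dots,\pi_r\in H$ with $\rho(i)\in\{\pi_1(i),\dots,\pi_r(i)\}$ for all $i$.
\end{definition}

This is the notion of a full group from dynamics. Write $A\preceq B$ if $\pi(A)\subseteq B$ for some $\pi\in H$. If $H$ is closed under gluing and $A,B$ are disjoint, we can take $\pi$ to be an involution that moves only voters of $A\cup B$: exchange each $i\in A$ with its image. We refer to this involution as a \emph{swap}.

The next lemma extends \cite[Lemma 5.4]{source}.

\begin{lemma}[Permutation lemma]\label{perm}
Suppose that $H$ is closed under gluing and that $\preceq$ is complete. If $A_1\cap B_1=A_2\cap B_2=\varnothing$, $A_1\preceq A_2$ and $B_2\preceq B_1$, then some $\pi\in H$ satisfies $\pi(A_1)\subseteq A_2$ and $\pi(B_1)\supseteq B_2$.
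\end{lemma}

\begin{proof} See Appendix \ref{app-perm}. \end{proof}

\begin{theorem}[Grid representation]\label{gridthm}
A group closed under gluing has a grid if and only if $\preceq$ is complete. One may then take $\sigma(A)$ to be the equivalence class of $A$ under $\preceq$.
\end{theorem}

\begin{proof}
For necessity, apply \eqref{star} to the indicator profiles $1_A$ and $1_B$. For sufficiency, with $\sigma$ as stated, the direct implication in \eqref{star} is Lemma \ref{perm}, and the reverse one is immediate.
\end{proof}

\section{May groups and strict grids}\label{may}

A \emph{districting} is a partition of $V$ into finite sets, called districts. It \emph{decides} $P$ if the margins of $P$ in its districts are all nonnegative or all nonpositive.

\begin{definition}
A family $\E$ of districtings is \emph{decisive} if any two members have a common coarsening in $\E$, and every profile is decided by some member.
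\end{definition}

Given a decisive family and a profile $P$, take $E\in\E$ deciding $P$. Let $\maj_\E(P)$ be $1$ if some margin is positive, $-1$ if some margin is negative, and $0$ otherwise. A coarsening of $E$ decides $P$ with the same value, so the choice of $E$ is immaterial. Let $H_\E$ be the group of permutations that preserve every district of some member of $\E$.

\begin{theorem}[Structure of May groups]\label{structure}
\leavevmode
\begin{enumerate}[label=(\roman*)]
\item Every group with a strict grid is a May group.
\item If $\E$ is decisive, then $H_\E$ is a May group closed under gluing, with rule $\maj_\E$.
\item Let $H$ be a May group closed under gluing. Then $H$ has a strict grid. The orbits of its finitely generated subgroups are finite, the resulting districtings form a decisive family $\E$, and the rule of $H$ is $\maj_\E$.
\end{enumerate}
\end{theorem}

\begin{proof}
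(i) Let $f(P)$ be $1$, $0$ or $-1$ according as $\sigma(D(a,P))$ is greater than, equal to or less than $\sigma(D(b,P))$. This rule is neutral, anonymous by \eqref{star}, and positively responsive by strictness. The points $\chi(P)$ and $\chi(-P)$ are always comparable. Hence \eqref{star} gives the condition of Lemma \ref{unique}(ii).

(ii) Finitely many members of $H_\E$ preserve the districts of one member of $\E$, which can be chosen to decide a given profile. This yields closure under gluing and the anonymity of $\maj_\E$. Neutrality and positive responsiveness are clear. If $E$ decides $P$, let $\pi$ exchange, in each district, the smaller strict-support coalition with part of the other. Then $P+P\circ\pi\ge0$ or $P+P\circ\pi\le0$, and Lemma \ref{unique} applies.

(iii) Suppose that a finitely generated subgroup has an infinite orbit. As in \cite{Scarparo,Pruss}, K\"onig's lemma gives distinct voters $v_0,v_1,\dots$, each obtained from the preceding one by a generator or its inverse. By gluing, $H$ contains
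\[
\rho=(v_0\,v_1)(v_2\,v_3)\cdots\qquad\text{and}\qquad\rho'=(v_1\,v_2)(v_3\,v_4)\cdots.
\]
Let $P$ be $(-1)^k$ at $v_k$ and $0$ elsewhere. Obtain $Q$ from $P$ by making $v_0$ indifferent. Then $P\circ\rho=-P$ and $Q\circ\rho'=-Q$, so both profiles are ties. This is impossible, since $Q<P$. All these orbits are therefore finite.

If $P+P\circ\pi\ge0$, summing over a cycle of $\pi$ shows that the margin of $P$ in that cycle is nonnegative. So $\E$ is decisive, by Lemma \ref{unique}. Since $H\subseteq H_\E$, the rule of $H$ is $\maj_\E$.

Finally, apply Lemma \ref{unique} to $P=1_B-1_A$. Up to exchanging $A$ and $B$, we get $\pi(A\setminus B)\subseteq B\setminus A$, and a swap gives $A\preceq B$. So Theorem \ref{gridthm} provides a grid. It is strict, because a permutation with finite cycles cannot map a set properly into itself.
\end{proof}

\section{The countably infinite society}\label{count}

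In this section $V=\N$, and the voters may be thought of as successive generations.

\begin{definition}
A group $H\subseteq\Sym(\N)$ is \emph{convex} if it contains every permutation $\rho$ for which there are $\pi_1,\dots,\pi_r\in H$ with
\[
\min_j\pi_j(i)\le\rho(i)\le\max_j\pi_j(i)\qquad\text{for all }i.
\]
\end{definition}

A convex group is closed under gluing. Put $\Cut(\pi)=\{n:\pi([n])=[n]\}$. The following groups are convex:
\begin{itemize}
\item the permutations that move finitely many voters;
\item the fixed-step permutations, for which $\Cut(\pi)$ contains all multiples of some number;
\item the L\'evy group, defined by $|\{i\le n:\pi(i)>n\}|=o(n)$, which expresses Fey's bounded anonymity;
\item the full group $\Sym(\N)$.
\end{itemize}
For the second and third, observe that $i\le n<\rho(i)$ implies $i\le n<\pi_j(i)$ for some $j$.

All four groups are Borel in the topology of pointwise convergence. Recall that an analytic set is a continuous image of a Borel set.

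\begin{theorem}[Uniqueness of full anonymity]\label{rigidity}
The only analytic convex group on $\N$ that has a grid is $\Sym(\N)$.
\end{theorem}

\begin{proof} See Appendix \ref{app-rig}. \end{proof}

With the axiom of choice there are other convex groups with a grid.

\begin{example}[A density grid]\label{density}
Partition $\N$ into the blocks $\{1\}$ and $X_n=(n!,(n+1)!]$, $n\ge1$. For a free ultrafilter $\U$ put $\mu(A)=\lim_\U|A\cap X_n|/|X_n|$. This finitely additive measure extends asymptotic density. Let $H$ consist of the permutations under which only a null set of voters leave their block. As many voters enter a block as leave it, so these permutations preserve $\mu$ and form a group. The group is convex and contains the L\'evy group.

Let $\mu(A)\le\mu(B)$. After permuting $A$ within blocks, we may assume that $A\setminus B$ is null. If $B\setminus A$ is infinite, it has an infinite null subset, with part of which $A\setminus B$ can be exchanged. Otherwise both differences are null, and the one of smaller cardinality can be exchanged with part of the other. So $\preceq$ is complete and $H$ has a grid. This grid distinguishes coalitions of different densities. It is not strict, since $H$ maps an infinite null set properly into itself.
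\end{example}

A strict grid needs a special ultrafilter. A free ultrafilter $\U$ is \emph{quasi-selective} if every $s:\N\to\N_0$ with $s(n)\le n$ is nondecreasing on some member of $\U$. We use the following facts from \cite[Section 1]{BDF}. One obtains the same notion by testing the functions $s:\N_0\to\N_0$ with $|s(n)-s(n-1)|\le1$ (Proposition 1.3 there). Every selective ultrafilter is quasi-selective, and every quasi-selective ultrafilter is a P-point.

For a free ultrafilter $\U$ put
\[
H_\U=\{\pi:\Cut(\pi)\in\U\},\qquad \maj_\U(P)=\lim_\U\ \operatorname{sign} m(P,[n]).
\]
A rule $f$ \emph{follows the running count} if $f(P)=1$ whenever $m(P,[n])>0$ for all large $n$.

\begin{theorem}[May's theorem for a sequence of voters]\label{countable}
Let $H$ be a May group on $\N$, and suppose that
\begin{enumerate}[label=(\alph*)]
\item $H$ is convex, or
\item $H$ is closed under gluing and its rule follows the running count.
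\end{enumerate}
Then there is a quasi-selective ultrafilter $\U$ such that $H\subseteq H_\U$ and the rule of $H$ is $\maj_\U$.

Conversely, if $\U$ is quasi-selective, then $H_\U$ is a convex May group with rule $\maj_\U$, and its grid is the ultraproduct $\prod_\U G_n$.
\end{theorem}

\begin{proof}
In both cases Theorem \ref{structure}(iii) applies. We claim that any $\pi_1,\dots,\pi_r\in H$ have infinitely many common cuts. We may assume that the list contains the identity and is closed under inverses. Suppose that no $n\ge n_0$ is a common cut. Define
\[
n_{k+1}=\max\{\pi_j(i):i\le n_k,\ j\le r\}>n_k,
\]
and let $i_k\le n_k$ be a voter at which the maximum is attained. For $k\ge1$ we have
\[
i_{k-1}\le n_{k-1}<i_k\le n_k<n_{k+1},
\]
because no voter of $[n_{k-1}]$ is sent beyond $n_k$.

In case (a), let $\rho$ exchange $i_k$ and $n_k$ for every $k\ge1$ and fix all other voters. The value $\rho(i_k)=n_k$ lies between the images $i_k$ and $n_{k+1}$ of $i_k$ under members of the list. The value $\rho(n_k)=i_k$ lies between the images $i_{k-1}$ and $n_k$ of $n_k$. Thus $\rho\in H$. But all the $n_k$ lie in one orbit of $\langle\rho,\pi_1,\dots,\pi_r\rangle$, a contradiction.

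In case (b), let $P=1_{\{i_k:k\ge0\}}-1_{\{n_{k+1}:k\ge0\}}$. Its margin in every orbit of $\langle\pi_1,\dots,\pi_r\rangle$ is zero, so $P$ is a tie. Yet for $n\ge n_0$,
\[
m(P,[n])=|\{k:i_k\le n<n_{k+1}\}|\ge1,
\]
again a contradiction. The claim is proved.

Take a free ultrafilter $\U$ containing $\Cut(\pi)$ for every $\pi\in H$. Then $\maj_\U$ is a May rule for $H$, hence the only one. Given $s:\N_0\to\N_0$ with $|s(n)-s(n-1)|\le1$, put $P_n=s(n)-s(n-1)$ and take $\pi$ as in Lemma \ref{unique}(ii). Summing $P+P\circ\pi$ between two cuts of $\pi$ shows that $s$ is monotone on $\Cut(\pi)$. If it is nonincreasing there, it is eventually constant there. So $s$ is nondecreasing on a member of $\U$, and $\U$ is quasi-selective.

Conversely, let $\U$ be quasi-selective. For $U=\{u_1<u_2<\cdots\}\in\U$, let $E_U$ consist of the intervals $(0,u_1],(u_1,u_2],\dots$. Given $P$, choose $U\in\U$ on which $m(P,[n])$ has constant sign and $|m(P,[n])|$ is nondecreasing. Then $E_U$ decides $P$. So the $E_U$ form a decisive family, with group $H_\U$ and rule $\maj_\U$. The group is convex, since a common cut of the $\pi_j$ is a cut of every permutation $\rho\le\max_j\pi_j$.

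Let $\sigma(A)$ be the class of $(|A\cap[n]|)_n$ modulo $\U$. This map is $H_\U$-invariant and strictly monotone, and $\preceq$ is complete. Hence $A\preceq B$ if and only if $\sigma(A)\le\sigma(B)$, and $\sigma$ gives the grid. Given $(k_n,\ell_n)\in G_n$, choose $U\in\U$ on which $k_n$, $\ell_n$ and $n-k_n-\ell_n$ are all nondecreasing. Filling each district of $E_U$ according to the increments of these sequences produces a profile with the prescribed character. So $G=\prod_\U G_n$.
\end{proof}

\begin{corollary}
The following statements are equivalent, and they are independent of ZFC: there is a convex May group on $\N$; there is a convex group on $\N$ with a strict grid; there is a quasi-selective ultrafilter.
\end{corollary}

\begin{proof}
The equivalence follows from Theorems \ref{structure} and \ref{countable}. Selective ultrafilters exist under CH, while Shelah constructed a model without P-points; see \cite{Wimmers}.
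\end{proof}

\section{Uncountable societies}\label{uncount}

We now drop every restriction on the group. We refer to \cite{Kunen} for the standard facts on forcing.

\begin{theorem}[Independence of May's theorem]\label{continuum}
Each of the following statements is consistent with ZFC and CH.
\begin{enumerate}[label=(\roman*)]
\item No uncountable society has a May group.
\item The society $[0,1]$ has a May group, which is closed under gluing and has a strict grid.
\end{enumerate}
\end{theorem}

The idea of (i) is that the cycles of a permutation are countable. By Lemma \ref{unique}, the verdict on an uncountable profile is therefore repeated in many countable subsocieties. A generic profile cannot behave in this way.

\begin{proof}[Proof of (i)]
Start with a model $M$ of the Generalized Continuum Hypothesis (GCH), and force with the countable partial functions from $\omega_2\times\omega_1$ to $\{-1,1\}$. This forcing is countably closed and has the $\aleph_2$-chain condition. It adds no countable sequences of ordinals, and it preserves cardinals and CH.

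Suppose that in the extension $H$ is a May group on an uncountable set $V$, with rule $f$. Renaming the voters, assume that $\omega_1\subseteq V$. Let $f_0$ be the restriction of $f$ to the profiles that vanish outside a countable subset of $\omega_1$. Regarded as functions on $\omega_1$, these profiles all belong to $M$, and there are $\aleph_1$ of them. By the chain condition, there is $\xi<\omega_2$ such that $f_0$ belongs to the model $N$ generated by the rows of index less than $\xi$. The full extension is obtained from $N$ by the countably closed forcing on the remaining rows.

Let $P$ be the generic row of index $\xi$, with the voters outside $\omega_1$ indifferent. By Lemma \ref{unique}, there are $\pi\in H$ and $\varepsilon\in\{-1,1\}$ with $\varepsilon(P+P\circ\pi)\ge0$. The traces on $\omega_1$ of the cycles of $\pi$ are countable. Hence the countable ordinals that are unions of traces form a closed unbounded set $Z$.

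For $\alpha<\beta$ in $Z$, let $S$ be the union of the cycles that meet $[\alpha,\beta)$. The profile $Q=P|S$ equals $P|[\alpha,\beta)$ and satisfies $\varepsilon(Q+Q\circ\pi)\ge0$. By Lemma \ref{unique}(i),
\begin{equation}\label{reflect}
\varepsilon f_0\bigl(P|[\alpha,\beta)\bigr)\ge0\qquad\text{for all }\alpha<\beta\text{ in }Z.
\end{equation}

Work in $N$. Some condition $p$ forces, for a fixed $\varepsilon$, that $\dot Z$ is a closed unbounded set satisfying \eqref{reflect}. Say that a condition has \emph{length} $\gamma$ if its row $\xi$ has domain $\gamma$. We may assume that $p$ has a length. A condition of length $\gamma$ below $p$ can be extended to one of some length $\gamma'$ that forces a particular ordinal of $(\gamma,\gamma')$ into $\dot Z$. Call this an \emph{advance}. The union of $\omega$ successive advances is a condition $q$, of some length $\alpha$, that forces $\alpha\in\dot Z$.

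Extend $q$ by giving row $\xi$ the value $-\varepsilon$ at $\alpha$, and take two copies of the result. Advance the first copy, and extend the second to the same length by giving its row $\xi$ the opposite values on the new interval. Then advance the second copy, and extend the first by the opposite values. Continue alternately for $\omega$ steps.

The two unions have a common length $\beta$, and each forces $\alpha,\beta\in\dot Z$. They determine $P|[\alpha,\beta)$ to be profiles $Q$ and $Q'$, respectively. Since $f_0\in N$, \eqref{reflect} and neutrality give
\[
f_0(\varepsilon Q)\ge0\qquad\text{and}\qquad f_0(\varepsilon Q')\ge0.
\]
By construction $\varepsilon Q'<-\varepsilon Q$, the two profiles differing only at $\alpha$. Positive responsiveness gives $f_0(-\varepsilon Q)=1$, and so $f_0(\varepsilon Q)=-1$. This is a contradiction.
\end{proof}

\begin{proof}[Proof of (ii)]
By Theorem \ref{structure}, it suffices to find a model of CH with a decisive family on $\omega_1$. This is done in Appendix \ref{app-pos}.
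\end{proof}

\section{Conclusions}\label{concl}

For groups closed under gluing, May's theorem is equivalent to a grid representation in which every vote counts. For convex groups on a countable society, three levels emerge. If the group is analytic, the only grid is the one of \cite{source}, where all contests between two infinite coalitions have the same outcome. The axiom of choice gives grids that distinguish densities. A grid that registers each vote exists exactly when a quasi-selective ultrafilter does. For a continuum of voters, ZFC and CH do not decide whether any group at all supports May's theorem on the universal domain.

It remains open whether ZFC proves that some group on $\N$ is a May group. By Theorem \ref{countable}, a construction in ZFC cannot always give a convex group, nor a group closed under gluing whose rule follows the running count.

\section{Appendix: proofs}\label{app}

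\subsection{}\label{app-perm}

\begin{proof}[Proof of Lemma \ref{perm}]
Two sets are equidecomposable if some bijection between them is given piecewise by finitely many members of $H$. We use Tarski's commutative semigroup of equidecomposability types $[X]$, in which disjoint union corresponds to addition. It satisfies the cancellation law: $2x=2y$ implies $x=y$ \cite[Chapter 8]{Wagon}.

We are free to move the pair $(A_1,B_1)$ by a member of $H$, and to shrink $A_2$ or $B_1$ as long as the hypotheses persist. So assume that $A_1=A_2=A$. If $B_2\setminus B_1\preceq B_1\setminus B_2$, the corresponding swap fixes $A$ and proves the lemma. Otherwise the opposite swap lets us assume that $B_1\subseteq B_2$. Shrinking $B_1$, assume also that $B_1=h(B_2)$ with $h\in H$.

Put $R=B_2\setminus B_1$ and $Y=V\setminus B_2$. Then $h(Y)=Y\cup R$, so $[Y]+[R]=[Y]$. Let $X$ be the larger of $A$ and $Y\setminus A$ with respect to $\preceq$. Then $2[X]=[Y]+z$ for some type $z$, and therefore
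\[
2([X]+[R])=2[X].
\]
By cancellation there is a bijection $g:X\cup R\to X$ given piecewise by finitely many members of $H$. Let $\pi$ be $g$ on $X\cup R$, $h^{-1}$ on $B_1$, and the identity elsewhere. This is a permutation, and it belongs to $H$ by gluing. It maps $B_1$ onto $B_2$. For either choice of $X$, it maps $A$ into $A$.
\end{proof}

\subsection{}\label{app-rig}

We use the Baire property of analytic sets, the topological zero-one law and the Kuratowski--Ulam theorem \cite{Kechris}. We also use two standard facts; see \cite{Talagrand} and \cite[Sections 5 and 9]{Blass}.
\begin{enumerate}[label=(F\arabic*)]
\item For every comeager $\mathcal C\subseteq2^\N$ there are a set $S$ and a partition of $\N$ into finite intervals such that $\mathcal C$ contains each set agreeing with $S$ on infinitely many of the intervals.
\item For every proper analytic filter containing the cofinite sets, there is a partition of $\N$ into finite intervals such that each member of the filter meets all but finitely many of them.
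\end{enumerate}
Both conclusions pass to any partition into finite intervals each of which contains an interval of the original partition. So one partition can serve finitely many applications.

\begin{proof}[Proof of Theorem \ref{rigidity}]
The group $\Sym(\N)$ has a grid by \cite{source}. Let $H$ be analytic and convex, with a grid. Then $\preceq$ is complete. Swapping singletons shows that $H$ contains all finite permutations.

\emph{Step 1. There is a partition into finite intervals $I_1<I_2<\cdots$ such that $A\preceq B$ whenever $A$ misses infinitely many $I_k$ and $B$ contains infinitely many $I_k$.}

The relation $\preceq$ is analytic. It is not meager, because together with its converse it covers $2^\N\times2^\N$. It is invariant under finite permutations acting separately on the two coordinates, and this action is topologically transitive. So $\preceq$ is comeager. By the Kuratowski--Ulam theorem there is $C$ such that $\{X:X\preceq C\preceq X\}$ is comeager. Apply (F1) to this set. For $A,B$ as stated, it contains a superset of $A$ and a subset of $B$. Hence $A\preceq C\preceq B$.

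\emph{Step 2. For every $u:\N\to\N$ there are $\pi_1,\dots,\pi_r\in H$ with $u\le\max_j\pi_j$.}

We may assume that $u$ is increasing. If the assertion fails, the sets $L_\pi=\{i:\pi(i)<u(i)\}$, $\pi\in H$, generate a proper analytic filter. It contains the cofinite sets, since each voter is omitted by some $L_\pi$. By (F2), we may assume that each $L_\pi$ meets all but finitely many $I_k$.

Choose $k_1<k_2<\cdots$ so that, with $t_n=\max I_{k_n}$,
\[
k_{n+1}>k_n+t_n+1,\qquad \min I_{k_{n+1}}\ge u(\max I_{k_n+t_n+1}).
\]
Let $B=\bigcup_nI_{k_n}$. By Step 1, some $\pi\in H$ maps $\N\setminus B$ into $B$. For large $n$, each of the $t_n+1$ intervals following $I_{k_n}$ contains a point of $L_\pi$. These points are sent into $B$ and below $\min I_{k_{n+1}}$, hence into $[t_n]$. This contradicts the injectivity of $\pi$.

\emph{Step 3. Every permutation $\tau$ belongs to $H$.}

By Step 2, choose $\pi_1,\dots,\pi_r\in H$ such that $g=\max_j\pi_j$ satisfies $g\ge\max(\tau,\tau^{-1})$. Join $g(i)$ and $g(\tau(i))$ by an edge whenever they differ. Since $g$ is at most $r$-to-one, this graph has degree at most $2r$. Its edges can therefore be divided into finitely many matchings, and each matching defines an involution $\rho$.

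If $\rho$ moves $v$, then $v=g(i)$ and $\rho(v)=g(\tau^{\pm1}(i))\ge i$ for some $i$, and $i=\pi_j^{-1}(v)$ for some $j$. Thus
\[
\rho\ge\min(\mathrm{id},\pi_1^{-1},\dots,\pi_r^{-1}).
\]
Step 2 bounds $\rho$ from above by finitely many members of $H$. By convexity, $\rho\in H$.

Finally, for each $i$ we have $\tau(i)=\pi_k^{-1}\rho\,\pi_j(i)$ for some $j,k\le r$, where $\rho$ is the identity or one of these finitely many involutions. By gluing, $\tau\in H$.
\end{proof}

\subsection{}\label{app-pos}

We construct a model of CH with a decisive family on $\omega_1$. The method, an iteration with a dense set of conditions of uniform height, is a standard one from the theory of adding closed unbounded sets.

The \emph{join} of finitely many partitions is their finest common coarsening; the empty join is the partition into singletons. A set of districtings is \emph{compatible} if all its finite joins are districtings. Compatibility persists when we add a refinement of a finite join. A district is called positive or negative according to the sign of its margin. Each positive district of a coarsening contains a positive district of the finer districting, and likewise for negative districts.

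\begin{lemma}\label{closing}
Let $\D$ be a countable compatible set of districtings of a countably infinite set $X$, and let $Q$ be a profile on $X$. Suppose that every finite join from $\D$ has infinitely many positive districts. Then there is a districting $e$ of $X$ with nonnegative margins such that $\D\cup\{e\}$ is compatible.
\end{lemma}

\begin{proof}
Choose successively coarser finite joins $e_1,e_2,\dots$ from $\D$ such that every member of $\D$ refines some $e_n$. Put $F_0=\varnothing$. Let $F_n\supsetneq F_{n-1}$ be a finite union of districts of $e_n$ containing the $n$th point of $X$. By including enough positive districts, arrange that $m(Q,F_n)\ge m(Q,F_{n-1})$. Put $e=\{F_n\setminus F_{n-1}:n\ge1\}$. For $n\ge k$, the finite set $F_n$ is a union of classes of $e\vee e_k$. So all these classes are finite.
\end{proof}

\medskip\noindent\emph{The first forcing.}
Assume GCH. A partition of a countable ordinal $\delta$ into finite sets will also be regarded as a districting of $\omega_1$, by adding singletons. We say that this districting is \emph{bounded} by $\delta$. For a districting $E$ of $\omega_1$, let $E|\delta$ be its trace on $\delta$.

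Let $\QQ_0$ consist of the countable compatible sets of bounded districtings, ordered by reverse inclusion. It is countably closed. Let $\K$ be the union of the generic filter. It is compatible and, by density, closed under finite joins and refinements.

Every countably supported profile $Q$ is decided by a member of $\K$. To see this, take a condition $\D$ and an infinite $\delta$ bounding its members and the support of $Q$. If Lemma \ref{closing} applies on $\delta$ to $Q$ or to $-Q$, add the resulting districting to $\D$. Otherwise some finite join has only finitely many districts with nonzero margin. Merge these into one district, and add the result to $\D$.

In any further extension with no new countable sequences of ordinals, define
\[
\E=\{E:E\text{ is a districting of }\omega_1\text{ and }E|\delta\in\K\text{ for all }\delta<\omega_1\}.
\]
This family contains $\K$, and its members remain members in later extensions of this kind. It is closed under joins. Indeed, for $E,E'\in\E$ there are unboundedly many $\delta$ that are unions of districts of both, and for these $(E\vee E')|\delta=E|\delta\vee E'|\delta\in\K$.

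Call $P$ \emph{favourable} if every member of $\E$ has uncountably many positive districts for $P$. We have:
\begin{equation}\label{dich}
\text{if neither $P$ nor $-P$ is favourable, some member of $\E$ decides $P$.}
\end{equation}
For in that case some $E\in\E$ has only countably many districts with nonzero margin. Let $S$ be their union, and let $e\in\K$ decide $P|S$. Then $E\vee e$ decides $P$.

\medskip\noindent\emph{The iteration.}
We form a countable support iteration $(\PP_\xi,\dot\QQ_\xi)_{\xi<\omega_2}$ beginning with $\QQ_0$. At each stage $\xi\ge1$ we choose a $\PP_\xi$-name $\dot P^\xi$ for a favourable profile. The choice is specified at the end; the constant profile $1$ is always available. The forcing $\QQ_\xi$ consists of the partitions of countable ordinals into finite sets that belong to $\K$ and have nonnegative margins for $P^\xi$. A condition is extended by adding districts. The trivial condition is the empty partition.

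A condition $p\in\PP_\xi$ is \emph{flat of height} $\delta$ if
\begin{itemize}
\item every member of $p(0)$ is bounded by $\delta$;
\item for every nonzero $\eta$ in the support of $p$, $p(\eta)$ is the canonical name of a partition of $\delta$ that belongs to $p(0)$.
\end{itemize}

\begin{lemma}\label{limit}
Let $p_0\ge p_1\ge\cdots$ be flat, of heights $\delta_0<\delta_1<\cdots$. For nonzero $\eta$ in the union of the supports put $q(\eta)=\bigcup_np_n(\eta)$. Let $q(0)$ consist of these partitions and of the members of all the $p_n(0)$. Then $q$ is a flat condition of height $\sup_n\delta_n$, and it extends every $p_n$.
\end{lemma}

\begin{proof}
Take finitely many members of $q(0)$. For all large $n$, the ordinal $\delta_n$ is a union of districts of each, and their traces on $\delta_n$ belong to $p_n(0)$. So their join has finite classes, and $q(0)\in\QQ_0$. By induction on $\eta$, the restriction $q|\eta$ is a condition below every $p_n|\eta$. It forces $q(\eta)\in\dot\QQ_\eta$, because $q(\eta)\in q(0)$ and each district of $q(\eta)$ occurs in some $p_n(\eta)$.
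\end{proof}

\begin{lemma}\label{dense}
Let $1\le\xi\le\omega_2$.
\begin{enumerate}[label=(\roman*)]
\item Every $p\in\PP_\xi$ has flat extensions of arbitrarily large countable height.
\item $\PP_\xi$ adds no countable sequences of ordinals.
\item For $1\le\eta<\xi$, the union $E_\eta$ of the generic partitions at coordinate $\eta$ belongs to $\E$ and has nonnegative margins for $P^\eta$.
\end{enumerate}
\end{lemma}

\begin{proof}
We argue by induction. At each stage (ii) follows from (i) and Lemma \ref{limit}. The case $\xi=1$ is clear.

At a limit stage, (iii) is inherited. If the cofinality is uncountable, the support of $p$ is bounded, so (i) is inherited too. If $\xi=\sup_n\xi_n$ with $\xi_n$ increasing, choose flat $q_n\in\PP_{\xi_n}$ of large and increasing heights, with $q_n\le p|\xi_n$ and $q_{n+1}|\xi_n\le q_n$. Regard them as conditions in $\PP_\xi$. Lemma \ref{limit} gives a flat extension of $p$.

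Now assume the assertions for $\xi$, and let $p\in\PP_{\xi+1}$. Choose a flat $p_0\le p|\xi$ that decides $p(\xi)$ to be a partition $e^0$ of an ordinal $\gamma$, with $e^0\in p_0(0)$. Its height $\delta_0>\gamma$ can be as large as we wish. We build a descending sequence of flat conditions $p_n\in\PP_\xi$, of increasing heights $\delta_n$.

A \emph{task} available at step $n$ is a finite set $t$ consisting of members of $p_n(0)$ and of names $\dot E_\eta$, with $\eta\ne0$ in the support of $p_n$. Let $\dot J_t$ name their join. By the induction hypothesis, $p_n$ forces $\dot J_t\in\dot\E$. So it forces that $\dot J_t$ has uncountably many positive districts for $\dot P^\xi$.

At step $n$ we treat one available task $t$. We choose a flat $p_{n+1}\le p_n$ that decides $\dot P^\xi|\delta_n$ and forces a particular finite subset of $[\delta_n,\delta_{n+1})$ to be a positive district of $\dot J_t$. Only countably many tasks ever arise, so we can treat each of them infinitely often.

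Let $q$, of height $\delta$, be given by Lemma \ref{limit}. It decides $\dot P^\xi|[\gamma,\delta)$ to be a profile $Q$ on $\delta$. Let $e$ be a finite join from $q(0)$, viewed on $\delta$. For a suitable task $t$, the condition $q$ forces that $\delta$ is a union of districts of $\dot J_t$ and that $\dot J_t|\delta=e$. Hence $e$ has infinitely many positive districts for $Q$.

Lemma \ref{closing} now gives a partition $e'$ of $\delta$, compatible with $q(0)$, with nonnegative margins for $Q$. Put
\[
e^1=e^0\cup\{d\setminus\gamma:d\in e',\ d\not\subseteq\gamma\}.
\]
This partition of $\delta$ extends $e^0$. It refines $e^0\vee e'$, so it is compatible with $q(0)$. Moreover $q$ forces its margins for $\dot P^\xi$ to be nonnegative. Add $e^1$ to $q(0)$ and place it at coordinate $\xi$. The result is a flat extension of $p$ of height $\delta$, which proves (i).

The same construction shows, by density, that $E_\xi$ covers $\omega_1$ and that $E_\xi|\delta\in\K$ for unboundedly many $\delta$. Since $\K$ is closed under refinement, (iii) follows.
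\end{proof}

\begin{proof}[Completion of the proof of Theorem \ref{continuum}(ii)]
By CH and the $\Delta$-system lemma, among any $\aleph_2$ flat conditions there are two that have the same coordinate $0$ and agree on the common part of their supports. By induction on the coordinates, their union is a condition extending both. So $\PP_{\omega_2}$ has the $\aleph_2$-chain condition. By Lemma \ref{dense}(ii), it also preserves $\omega_1$ and CH.

It follows that every profile on $\omega_1$ in the final model appears at some stage below $\omega_2$. For $\xi<\omega_2$, the flat conditions form a dense subset of $\PP_\xi$ of size $\aleph_1$. By GCH, $\aleph_2$ names therefore suffice for the profiles of each intermediate model. By the usual bookkeeping, we arrange that every such name $\dot P$ is considered at some later stage $\xi$. There we let $P^\xi$ be $P$ if $P$ is favourable, otherwise $-P$ if $-P$ is favourable, and otherwise the constant profile $1$.

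In the first two cases $E_\xi$ decides $P$. In the third, \eqref{dich} provides a member of $\E$ that decides $P$. In the final model, then, $\E$ is closed under joins and decides every profile on $\omega_1$. Since CH holds there, a bijection carries $\E$ to a decisive family on $[0,1]$.
\end{proof}

\end{document}
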